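# Appointed-Time Fault-Tolerant Control of Hypersonic Vehicles with Unmeasured Flight Path Angle: Global Bounds and the Exact Accuracy Limit under Elevator Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies appointed-time tracking for flexible air-breathing hypersonic vehicles (FAHVs) with an unmeasured flight path angle, bounded lumped disturbances and partial actuator failures. The controlled altitude is that of a point a distance $\ell\ge0$ behind the instantaneous centre of rotation. The case $\ell=0$ is the model of Zhao and Hao, and $\ell>0$ represents the nonminimum phase effect of elevator lift. We assume unconstrained inputs, exact measurements, known control directions, a feasible preplanned command, and a known flight path equation that is globally Lipschitz in the unmeasured angle.

Firstly, one controller is constructed for all initial states. From any appointed time on, it keeps the velocity error below any given $\varepsilon$ and the altitude error below $\ell D+\varepsilon$. Here $D$ is the recent lift disturbance, measured as an angle of attack and not exceeding an arbitrary design level. From that time on, the rigid-body states and the inputs also obey bounds independent of the initial state. Then, $\ell D$ is shown to be the exact limit for deterministic causal controllers as the velocity tolerance tends to zero, on compact envelopes where lift varies slowly with altitude. Finally, for the constant-coefficient cruise model, the exact limit under gusts bounded in both amplitude and rate is found in closed form.

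## 1 Introduction

A hypersonic cruise vehicle should reach a specified accuracy by a specified time, in spite of faults and of angles that cannot be measured. Funnel control [2] and prescribed performance control (PPC) [3] enforce such specifications with barrier functions. Zhao and Hao [1, Theorem 2] combined PPC with observers to obtain appointed-time tracking and practical fixed-time convergence for a FAHV. Their transformation is defined only if $\beta|e(0)|<\rho(0)$, where $\beta>0$ is a design parameter and $\rho$ is the performance function. Their settling-time estimate grows like $1/\beta$, so the design still depends on the initial error. Their analysis also assumes bounds on the derivatives of the virtual controls.

Global output-feedback PPC is available for other classes of systems [4]. Recent work treats arbitrary relative degree without output derivatives [5], output feedback under input limits [6], and degraded actuators [7]. These results concern plants whose internal dynamics are absent or stable, and [6] lists the nonminimum phase case as open. Elevator lift, which [1] omits, makes a hypersonic vehicle nonminimum phase [8].

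For nonminimum phase plants, Berger [9] obtained prescribed performance in the linear case when the disturbance does not act on the unstable internal dynamics. The approach was applied to multibody systems in [10]. A gust does act on those dynamics, and so the attainable accuracy has to be determined. Limits of this kind are known for the $L_2$ error of nonlinear systems [11] and for the peak error of linear systems [12]. We know of no exact peak-error limit for the nonlinear vehicle model.

The contributions, all under the assumptions stated below, are as follows. Firstly, an observer is designed that forgets its initial error in a fixed time. Then, Theorem 2 extends the theorem of [1] to all initial states, measurable time-varying faults, unknown velocity and pitch dynamics, and every $\ell\ge0$. Additionally, Theorem 3 shows that its altitude bound is optimal on compact envelopes with slowly varying lift, in the limit of tight velocity tracking. Finally, Theorem 4 gives the exact limit for rate-bounded gusts when the coefficients are constant.

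Several ideas are borrowed. Funnels of infinite initial width and tuning functions appear in [2, 4], and the recursive barrier design is that of [3]. Steering the centre of rotation along a bounded inverse trajectory is due to Martin, Devasia and Paden [13]. The observer combines superlinear injection [14] with a reduced-order construction of the kind in [15]. Section 3.5 uses controlled invariant sets [16].

## 2 Problem Formulation

### 2.1 The longitudinal dynamics of FAHV

The model is that of [1]:

$$
\begin{aligned}
\dot V&=g_V\Phi+f_V+d_V, & \dot h&=g_h\gamma,\\
\dot\gamma&=g_\gamma\theta+f_\gamma+d_\gamma, & \dot\theta&=g_\theta Q+f_\theta+d_\theta,\\
\dot Q&=g_Q\delta_e+f_Q+d_Q, & \ddot\eta_i&=-2\zeta_i\omega_i\dot\eta_i-\omega_i^2\eta_i+N_i,\quad i=1,2,3.
\end{aligned}\tag{1}
$$

The rigid-body state $x=(V,h,\gamma,\theta,Q)\in(0,\infty)\times\mathbb R^4$ consists of velocity, altitude, flight path angle, pitch angle and pitch rate. The inputs are the fuel equivalence ratio $\Phi$ and the elevator deflection $\delta_e$. Only $V,h,\theta,Q$ are measured. As in [1], the action of the flexible modes $\eta_i$ on the rigid body is included in the lumped disturbances.

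The elevator does not enter the equation for $\gamma$. Thus $h$ and $\gamma$ refer to the instantaneous centre of rotation, the point to which the elevator gives no immediate vertical acceleration. The centre of mass of a tail-controlled vehicle lies a distance $\ell>0$ behind this point. For a known $\ell\ge0$ and commands $V_d,h_d$, we therefore define, in the small-angle approximation,

$$
y=h-\ell\theta,\qquad e_h=y-h_d,\qquad e_V=V-V_d .
$$

If $g_h$ is constant and $\dot\theta=Q$, then $\ddot y=g_h\dot\gamma-\ell(g_Q\delta_e+f_Q+d_Q)$, which displays the elevator lift. Moving the reference point also produces a pitch-rate term in $\dot\gamma$. That term is absent from (1) and is retained in Section 3.5.

Write $F(V,h,\gamma,\theta)=g_\gamma\theta+f_\gamma$. We call $d=d_\gamma/g_\gamma$ the *gust*, so that $\dot\gamma=F(V,h,\gamma,\theta+d)$.

**Assumption 1.**

- The functions $g_h(V)>0$, $g_\gamma(V,h)>0$ and $f_\gamma(V,h,\gamma)$ are known and $C^2$. The derivative $\partial_\gamma f_\gamma$ is bounded when $(V,h)$ ranges over a compact set and $\gamma\in\mathbb R$.
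- The functions $g_\theta,f_\theta$ of $(V,h,\gamma,\theta)$ and $g_V,f_V,g_Q,f_Q$ of $x$ are continuous and unknown. The gains $g_V,g_\theta,g_Q$ never vanish and have known signs, taken to be positive.
- Each $N_i$ is continuous in $(x,\Phi,\delta_e)$, and $\zeta_i,\omega_i>0$.

The first condition holds for $g_h=V$ and lift affine in the angle of attack, with an exponential atmosphere and the gravity term proportional to $\cos\gamma/V$.

**Assumption 2.** The disturbances $d_V,d_\gamma,d_\theta,d_Q$ are measurable and bounded. Their bounds are unknown.

**Assumption 3.** The commands $V_d\in C^2$ and $h_d\in C^3$ are bounded together with these derivatives, and $\inf V_d>0$. Put $\gamma_0=\dot h_d/g_h(V_d)$. If $\ell>0$, the commands are known in advance, and for some $\Theta>0$ and all $t\ge0$,

$$
F(V_d,h_d-\ell\Theta,\gamma_0,-\Theta)<\dot\gamma_0<F(V_d,h_d+\ell\Theta,\gamma_0,\Theta).\tag{2}
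$$

Condition (2) says that the lift required by the command lies between the lifts at the pitch angles $\pm\Theta$.

Solutions are understood in the sense of Carathéodory, and differential relations hold almost everywhere.

**Lemma 1.** Let $\dot b=c(t)(1+b^2)(w(t)-b)$ on an interval starting at $t_1$, with $c\ge\underline c>0$ and $|w|\le W$. Then, for $t>t_1$,

$$
|b(t)|\le\max\{|b(t_1)|,W\},\qquad |b(t)|\le W+\big(e^{2\underline c(t-t_1)}-1\big)^{-1/2}.
$$

**Proof:** Put $v=|b|-W$. Wherever $v>0$ we have $\dot v\le-\underline c(1+v^2)v$, which gives the first bound. If $v(t)>0$, then $v>0$ on $[t_1,t]$, and there $\frac{d}{dt}(1+v^{-2})\ge2\underline c(1+v^{-2})$. Integration gives the second bound. ∎

**Lemma 2.** Under Assumptions 1 and 3 there are functions $h^*,\gamma^*,\theta^*$ on $[0,\infty)$, bounded together with their first derivatives, such that

$$
\dot h^*=g_h(V_d)\gamma^*,\qquad \dot\gamma^*=F(V_d,h^*,\gamma^*,\theta^*),\qquad h^*-\ell\theta^*=h_d.\tag{3}
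$$

**Proof:** For $\ell=0$, take $h^*=h_d$ and $\gamma^*=\gamma_0$, and solve the second equation for $\theta^*$. For $\ell>0$, consider

$$
\ell\dot\theta=g_h(V_d)v,\qquad \dot v=F(V_d,h_d+\ell\theta,\gamma_0+v,\theta)-\dot\gamma_0,\qquad \theta(0)=0,\quad v(0)=v_0 .
$$

While $|\theta|\le\Theta$, we have $|\dot v|\le C(1+|v|)$ for a fixed $C$. Let $U_\pm$ be the set of $v_0$ for which $\theta$ first leaves $(-\Theta,\Theta)$ through $\pm\Theta$. Up to that time $1+|v(t)|\ge(1+|v_0|)e^{-Ct}$. Hence $U_+$ contains all large positive $v_0$, and $U_-$ all large negative $v_0$.

At a first contact with $\Theta$ we have $v\ge0$. If $v=0$ there, (2) gives $\dot v>0$. Then $v<0$, and so $\theta>\Theta$, just before the contact, which is impossible. The contact is therefore transversal, and $U_+$ is open. The same holds for $U_-$.

Since $\mathbb R$ is connected, some $v_0$ lies in neither set. Its solution is global and satisfies $|\theta|<\Theta$. By the mean value theorem, every unit interval contains a point where $|v|\le2\ell\Theta/\inf g_h(V_d)$. Grönwall's inequality then bounds $v$ uniformly. Take $\theta^*=\theta$, $h^*=h_d+\ell\theta$ and $\gamma^*=\gamma_0+v$. ∎

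We fix one such *nominal manoeuvre*. A star on $g_h,g_\gamma,f_\gamma$ means evaluation at $(V_d,h^*,\gamma^*)$.

### 2.2 Actuator fault models

The commanded inputs $\Phi_d,\delta_{ed}$ produce

$$
\Phi=\lambda_\Phi(t)\Phi_d+\beta_\Phi(t),\qquad \delta_e=\lambda_\delta(t)\delta_{ed}+\beta_\delta(t).\tag{4}
$$

All four fault signals are unknown and measurable. The biases $\beta_\Phi,\beta_\delta$ are bounded, and $\lambda_\Phi,\lambda_\delta\in[\lambda_0,1]$ for an unknown $\lambda_0>0$. Infinitely many jumps are allowed.

### 2.3 Error transformation function

Let $T>0$ be the appointed time and let $\varphi(t)=\min\{2t/T,1\}$. The design has a single parameter $\sigma\in(0,1]$. The errors $z_0,\dots,z_4$ of Section 3 are transformed by

$$
b_i=\tan\frac{\varphi z_i}{\sigma_i},\qquad \sigma_0=\sigma_2=\sigma^2,\qquad \sigma_1=\sigma_3=\sigma_4=\sigma,\tag{5}
$$

on the domain $\varphi|z_i|<\pi\sigma_i/2$. Since $\varphi(0)=0$, every initial error is admissible. If $\dot z_i=c_i(w_i-b_i)$ with $c_i>0$, then for $t>0$

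$$
\dot b_i=\frac{\varphi c_i}{\sigma_i}(1+b_i^2)\Big(w_i+\frac{\dot\varphi z_i}{\varphi c_i}-b_i\Big).\tag{6}
$$

This is the equation of Lemma 1.

### 2.4 Fixed-time observer for the flight path angle

Put $k=\sigma^{-2}$, $\kappa(a)=\max\{1,a^2\}$ and $\psi(a)=a\max\{1,|a|\}$. The observer has states $\hat h,\chi$ with arbitrary initial values:

$$
\begin{aligned}
a&=k(h-\hat h), & \hat\gamma&=\chi+\int_0^a\kappa(s)\,ds,\\
\dot{\hat h}&=g_h\big(\hat\gamma+\psi(a)\big), & \dot\chi&=F(V,h,\hat\gamma,\theta)+kg_h\kappa(a)\psi(a).
\end{aligned}\tag{7}
$$

Let $\tilde\gamma=\gamma-\hat\gamma$ and $\tilde f=f_\gamma(V,h,\gamma)-f_\gamma(V,h,\hat\gamma)$. Differentiation gives $\dot{\hat\gamma}=F(V,h,\hat\gamma,\theta)+kg_h\kappa(a)\tilde\gamma$ and

$$
\dot a=kg_h\big(\tilde\gamma-\psi(a)\big),\qquad \dot{\tilde\gamma}=-kg_h\kappa(a)\tilde\gamma+\tilde f+d_\gamma.\tag{8}
$$

**Theorem 1.** Let (8) hold on an interval $I$ starting at $t_1$, with $g_h\ge\underline g>0$, $|\tilde f|\le L|\tilde\gamma|$ and $|d_\gamma|\le\bar d$.

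1. If $I$ is bounded, then $\tilde\gamma$ and $a$ are bounded on $I$.
2. If $k\underline g\ge2L$, they are bounded whatever the length of $I$. Moreover, with $r=\max\{1/2,\,4\bar d/(k\underline g)\}$ and for all initial values,
$$|\tilde\gamma(t)|\le r,\qquad |a(t)|\le\sqrt{2r}\qquad\text{for } t\in I,\ t\ge t_1+30/(k\underline g).$$

In particular, if $k\underline g\ge\max\{2L,8\bar d\}$, then $\kappa(a)=1$ and $\psi(a)=a$ from that time on.

**Proof:** Let $E=|\tilde\gamma|$. We have $\dot E\le LE+\bar d$ and $|a|\le\max\{|a(t_1)|,\sup E\}$. This proves item 1.

For item 2, use the time $s=k\int g_h\,dt$ and denote its derivative by a prime. While $E\ge r$,

$$
E'\le-\kappa E+E/2+r/4\le-\kappa E/4.
$$

So $E$ decreases as long as it exceeds $r$, and the set $\{E\le r\}$ is invariant. Boundedness follows.

Suppose that $\rho\le E\le2\rho$, with $\rho\ge r$, on an $s$-interval $J$ of length $j$. Then $j\le\int_J\kappa\le4\ln2<3$. Let $q(s)$ be the distance from $s$ to the nearer endpoint of $J$. The function $\tilde\gamma=a'+\psi(a)$ has constant sign on $J$, and both $|a|$ and $|\psi(a)|$ are at most $\kappa(a)$. Integration by parts gives

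$$
\frac{\rho j^2}{4}\le\Big|\int_Jq\tilde\gamma\Big|=\Big|\int_J\big(q\psi(a)-q'a\big)\Big|\le\Big(1+\frac j2\Big)\int_J\kappa<\frac{15}{2}.
$$

Hence $j<\sqrt{30/\rho}$. Taking $\rho=2^nr$ for $n\ge0$, the total time spent above $r$ is less than $\sqrt{60}\sum_n2^{-n/2}<27$.

Afterwards, $|a|'\le r-a^2\le-a^2/2$ whenever $|a|\ge\sqrt{2r}\ge1$. So $|a|\le\sqrt{2r}$ after at most two more units of $s$, and this bound persists. ∎

## 3 Main Results

We design the velocity and altitude controllers so that each error satisfies $\dot z_i=c_i(w_i-b_i)$. The quantities $c_i,w_i$ are used only in the analysis.

### 3.1 Velocity Controller Design

Set

$$
z_0=\ln(V/V_d),\qquad \Phi_d=-b_0.\tag{9}
$$

The logarithm will keep $V$ positive. From (1) and (4),

$$
c_0=\frac{g_V\lambda_\Phi}{V},\qquad w_0=\frac{g_V\beta_\Phi+f_V+d_V-V\dot V_d/V_d}{g_V\lambda_\Phi}.
$$

### 3.2 Altitude Controller Design

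The virtual controls for $\hat\gamma$, $\theta$ and $Q$ are $\gamma^*-b_1$, $\theta^*-b_2$ and $-b_3$. The errors and the elevator command are

$$
z_1=h-h^*,\quad z_2=\hat\gamma-\gamma^*+b_1,\quad z_3=\theta-\theta^*+b_2,\quad z_4=Q+b_3,\qquad \delta_{ed}=-b_4.\tag{10}
$$

**Step 1.** Since $\gamma=\gamma^*-b_1+z_2+\tilde\gamma$,

$$
c_1=g_h,\qquad w_1=z_2+\tilde\gamma+(1-g_h^*/g_h)\gamma^*.\tag{11}
$$

**Step 2.** Since $\theta=\theta^*-b_2+z_3$, equations (3) and (7) give

$$
c_2=g_\gamma,\qquad w_2=z_3+\frac{kg_h\kappa(a)\tilde\gamma+(g_\gamma-g_\gamma^*)\theta^*+f_\gamma(V,h,\hat\gamma)-f_\gamma^*+\dot b_1}{g_\gamma}.\tag{12}
$$

**Step 3.** Since $Q=z_4-b_3$,

$$
c_3=g_\theta,\qquad w_3=z_4+\frac{f_\theta+d_\theta-\dot\theta^*+\dot b_2}{g_\theta}.
$$

**Step 4.** By (4),

$$
c_4=g_Q\lambda_\delta,\qquad w_4=\frac{g_Q\beta_\delta+f_Q+d_Q+\dot b_3}{g_Q\lambda_\delta}.
$$

The choice $\sigma_2=\sigma_1^2$ makes $\dot b_1$ small. Only the observer injection then remains in $w_2$, and the proof below shows that it exceeds the gust amplitude by at most $O(\sigma)$.

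### 3.3 Stability Analysis

For $t\ge T$, let $D(t)$ be the essential supremum of $|d|$ over $[t-T/2,t]$.

**Theorem 2.** Let Assumptions 1–3 hold, and fix $T>0$, $\varepsilon>0$ and $\bar D\ge0$. There is $\sigma^*>0$, depending only on these numbers, on $\ell,g_h,g_\gamma,f_\gamma,V_d$ and on the nominal manoeuvre, with the following property.

Let $\sigma\le\sigma^*$. For every initial state with $V(0)>0$ and all faults (4), the closed loop (1), (7), (9), (10) has a solution. Every maximal solution is defined on $[0,\infty)$, and all its states and inputs are bounded. For all $t\ge T$:

1. $|e_V(t)|\le\varepsilon$ and $|z_i(t)|\le\varepsilon$ for $i=0,\dots,4$, whatever the size of the disturbances and faults. In particular, $|e_h(t)|\le\varepsilon$ if $\ell=0$.
2. If $D(t)\le\bar D$, then
$$|e_h(t)|\le\ell D(t)+\varepsilon .$$
Also $|\theta-\theta^*|\le D(t)+\varepsilon$ and $|\gamma-\gamma^*|+|\gamma-\hat\gamma|\le\varepsilon$ at time $t$.
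3. The state $x(t)$, the observer state and both inputs are bounded by a constant independent of the initial state. This constant may depend on $\sigma$, $T$, the model, the nominal manoeuvre, $V_d$ and the bounds on the disturbances and faults.

**Proof:** Let $\mathcal C$ be the closure of the set of $(V,h)$ such that $|\ln(V/V_d(t))|\le\pi/2$ and $|h-h^*(t)|\le\pi/2$ for some $t$. It is compact in $(0,\infty)\times\mathbb R$. Choose $\underline g,\bar g,L>0$ such that $g_h,g_\gamma\in[\underline g,\bar g]$ and $|\partial_\gamma f_\gamma|\le L$ over $\mathcal C$. Put $\tau=T/12$, and take $\sigma$ so small that

$$
k\underline g\ge\max\{2L,\ 30/\tau,\ 8\bar g\bar D\}.\tag{13}
$$

*Existence and boundedness.* The closed loop satisfies the Carathéodory conditions on the relatively open set $\Omega$ of times and states where $V>0$ and, successively, $\varphi|z_i|<\pi\sigma_i/2$. This set contains every initial state at $t=0$. Take a maximal solution on $[0,t_{\max})$ and fix $0<t'<\min\{t_{\max},T/2\}$.

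On $[t',t_{\max})$ we have $\varphi\ge\varphi(t')>0$, so all $z_i$ are bounded. Thus $(V,h)$ stays in a compact subset of $(0,\infty)\times\mathbb R$, and it stays in $\mathcal C$ for $t\ge T/2$. Apply item 1 of Theorem 1 before $T/2$, and item 2 afterwards. It follows that $\tilde\gamma$ and $a$ are bounded.

Boundedness now passes along the chain

$$
(\tilde\gamma,a)\to w_1\to(b_1,\dot b_1)\to(\hat\gamma,\gamma,w_2)\to(b_2,\dot b_2)\to(\theta,w_3)\to(b_3,\dot b_3)\to(Q,w_4,w_0)\to(b_4,b_0).\tag{14}
$$

Indeed, by Sections 3.1 and 3.2, each $w_i$ is bounded once the quantities preceding it are. At that stage the state arguments of $c_i$ lie in a compact set, so $c_i$ lies between positive constants. Lemma 1 then bounds $b_i$, and (6) bounds $\dot b_i$.

Hence $x,\hat h,\chi$ and the inputs are bounded. The flexible modes are stable linear systems with bounded forcing, so they are bounded too. Also $\varphi|z_i|/\sigma_i\le\arctan(\sup|b_i|)<\pi/2$. If $t_{\max}$ were finite, the graph of the solution would lie in a compact subset of $\Omega$, contradicting maximality. So $t_{\max}=\infty$.

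*Item 1.* For $t\ge T/2$ we have $\varphi=1$. Therefore

$$
|z_i|<\pi\sigma_i/2,\qquad |e_V|=V_d\,|e^{z_0}-1|=O(\sigma^2).\tag{15}
$$

This gives item 1 for small $\sigma$.

*Item 3.* Fix $t\ge T$ and put $I_j=[t-T/2+j\tau,\,t]$ for $j=0,\dots,5$. By Theorem 1 and (13), $\tilde\gamma$ and $a$ have bounds on $I_1$ that depend neither on $t$ nor on the initial state.

Repeat (14), using (15) and the second bound of Lemma 1, which does not involve the initial value of $b_i$. This gives bounds of the same kind for $(b_1,\dot b_1)$ on $I_2$, for $(b_2,\dot b_2)$ on $I_3$, for $(b_3,\dot b_3)$ on $I_4$, and for $b_4,b_0$ on $I_5$. Since $t\in I_5$, item 3 follows.

*Item 2.* Write $D=D(t)\le\bar D$. Below, the constants in $O(\cdot)$ depend only on the data on which $\sigma^*$ may depend.

We first estimate the observer injection. On $I_0$ we have $|d_\gamma|\le\bar g\bar D$. By Theorem 1 and (13), $|\tilde\gamma|\le1/2$ and $\kappa(a)=1$ on $I_1$. There,

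$$
\tfrac{d}{dt}|\tilde\gamma|\le-\tfrac12k\underline g\,|\tilde\gamma|+\bar g\bar D,
$$

so $\tilde\gamma=O(\sigma^2)$ on $I_2$. Thus $u=k\tilde\gamma$ is $O(1)$ on $I_2$, and (8) gives

$$
\dot u=kg_h\big(-u+(g_\gamma/g_h)d+O(\sigma^2)\big).
$$

The function $\varrho=g_\gamma^*/g_h^*$ has a bounded derivative, and $g_\gamma/g_h=\varrho+O(\sigma)$ by (15). Consequently $v=|u|-\varrho D$ satisfies $\dot v\le-kg_h(v-C\sigma)$ on $I_2$, for a constant $C=O(1)$. It follows that $v\le C\sigma+O(e^{-k\underline g\tau})$ on $I_3$, and hence

$$
|kg_h\tilde\gamma/g_\gamma|\le D+O(\sigma)\quad\text{on }I_3.\tag{16}
$$

Next, (11) and (15) give $w_1=O(\sigma^2)$ on $I_2$. Lemma 1 with $\underline c=\underline g/\sigma$ gives $b_1=O(\sigma^2)$ on $I_3$. By (6), $\dot b_1=O(\sigma)$ there. Moreover $\hat\gamma-\gamma^*=z_2-b_1=O(\sigma^2)$, which proves the claim about $\gamma$.

Substituting these estimates and (16) into (12) gives $|w_2|\le D+O(\sigma)$ on $I_3$. By Lemma 1, $|b_2|\le D+O(\sigma)$ on $I_4$. Finally,

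$$
\theta-\theta^*=z_3-b_2,\qquad e_h=z_1-\ell(\theta-\theta^*).
$$

So $|\theta-\theta^*|\le D+O(\sigma)$ and $|e_h|\le\ell D+O(\sigma)$ at time $t$. A sufficiently small $\sigma^*$ completes the proof. ∎

**Remark.** Take $\ell=0$, let $T$ be the time $T_p$ of [1], and let $\varepsilon$ be smaller than the infima of its performance functions. Item 1 then gives the first two conclusions of [1, Theorem 2], with one controller for all initial states. Items 1 and 3 replace its third conclusion: both the residual of the error variables and the settling time are now assigned in advance. No bound on a derivative of a disturbance or of a virtual control is assumed. Because the result is global, Assumption 1 is imposed on the whole state space rather than on a cruising envelope.

### 3.4 Optimality of the Altitude Bound

Call a controller *causal* if it is deterministic and if disturbances that agree up to a given time produce responses that agree up to that time. It may know the whole model, the future commands, and the present and past values of all states and disturbances.

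Let $\ell,D>0$. Let $\mathcal E\subset(0,\infty)\times\mathbb R^3$ be a compact box of values of $(V,h,\gamma,\theta)$ such that

$$
\ell\,|\partial_hF|<g_\gamma\quad\text{on the box obtained by widening }\mathcal E\text{ by }D\text{ in both }\theta\text{ directions}.\tag{17}
$$

This says that lift changes little over an altitude difference $\ell$. For $R>0$, consider the two gusts

$$
d_\pm(t)=\pm\min\{D,\ R\,(t-T)_+\},\qquad (s)_+=\max\{s,0\}.\tag{18}
$$

**Theorem 3.** Let Assumption 1 and (17) hold. There is a constant $C$, depending only on $\mathcal E,D,\ell,g_h,g_\gamma,f_\gamma$, with the following property. Take any $T$, any initial state and any causal controller, with no faults and no other disturbances. Suppose that the responses to both gusts (18) satisfy

$$
(V,h,\gamma,\theta)\in\mathcal E,\qquad |e_V|\le\varepsilon_V,\qquad |e_h|\le\varepsilon_h\qquad\text{for all }t\ge T.\tag{19}
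$$

Then $\varepsilon_h\ge\ell D-C(\varepsilon_V+1/R)$.

**Proof:** Let $\Delta$ denote the response to $d_+$ minus the response to $d_-$. By causality, $\Delta h(T)=\Delta\gamma(T)=0$. Integrate the derivative of $F$ along the segment joining the two values of $(V,h,\gamma,\theta+d)$, and use $\ell\Delta\theta=\Delta h-\Delta e_h$. For $t\ge T$ this gives

$$
\Delta\dot h=g\,\Delta\gamma+r_1,\qquad \Delta\dot\gamma=A\,\Delta h+B\,\Delta\gamma+H(\ell\Delta d-\Delta e_h)+r_2 .
$$

Here $g=g_h(V_+)$, and $A,B,H$ are the averages over the segment of $g_\gamma/\ell+\partial_hF$, $\partial_\gamma F$ and $g_\gamma/\ell$. These coefficients are continuous and bounded. The coefficients $g$, $H$ and, by (17), $A$ have positive lower bounds. The remainders come from $\Delta V$, so $r_1,r_2=O(\varepsilon_V)$.

Consider the Riccati equation

$$
\dot P=AP^2-BP-g .
$$

There are constants $0<P_1<P_2$ such that its right side is always negative at $P_1$ and positive at $P_2$. Thus $[P_1,P_2]$ is invariant in backward time. For each integer $n>T$, the solution with $P(n)=P_1$ stays in this interval on $[T,n]$. A limit point of the values of these solutions at $T$ yields a solution that stays in $[P_1,P_2]$ on $[T,\infty)$.

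With this $P$, the function $S=\Delta h+P\Delta\gamma$ satisfies

$$
\dot S=PA\,S+PH(\ell\Delta d-\Delta e_h)+r_1+Pr_2 .
$$

Now $S(T)=0$, $S$ is bounded, and $PA$ lies between positive constants. Multiply by $\exp(-\int_T^tPA)$ and integrate over $[T,\infty)$ to obtain

$$
\int_T^\infty W(\ell\Delta d-\Delta e_h)\,dt=O(\varepsilon_V),\qquad W=PH\exp\Big(-\int_T^tPA\Big)>0 .
$$

The weight $W$ is bounded above by a constant, and its integral lies between positive constants. We have $\Delta e_h\le2\varepsilon_h$ and $\Delta d\ge0$, and $\Delta d=2D$ for $t\ge T+D/R$. Hence $2(\ell D-\varepsilon_h)\int_T^\infty W\le C'(\varepsilon_V+1/R)$, which proves the claim. ∎

Call $\varepsilon_h$ *attainable* if, for every $\varepsilon_V>0$, some causal controller ensures (19) for all initial states, all faults (4), and all disturbances that satisfy Assumption 2 and $|d|\le D$.

**Corollary.** Let Assumptions 1 and 3 and condition (17) hold. Suppose that $\mathcal E$ contains a neighbourhood of fixed radius of all points $(V_d,h^*,\gamma^*,\theta^*+u)$ with $t\ge0$ and $|u|\le D$. Then, for every $T>0$, each $\varepsilon_h>\ell D$ is attainable and no $\varepsilon_h<\ell D$ is.

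**Proof:** The first statement is Theorem 2 with $\bar D=D$ and $\varepsilon$ small. The second follows from Theorem 3 with $\varepsilon_V$ small and $R$ large. ∎

In this setting, a later deadline, a measurement of $\gamma$ and the absence of faults do not improve the limit.

### 3.5 Gusts of Bounded Rate and Pitch-Rate Lift

In [1] the disturbances also have bounded derivatives. A known rate bound lowers the limit. We determine the new limit for the rigid-body cruise model at constant speed $V_0>0$, written at the centre of mass in deviations from trim:

$$
\begin{aligned}
\dot y&=V_0\gamma_c, & \dot\gamma_c&=Z_\alpha(\theta-\gamma_c+d)+Z_QQ-\frac{\ell}{V_0}g_Q\delta_e,\\
\dot\theta&=Q, & \dot Q&=M_\alpha(\theta-\gamma_c+d)+M_QQ+g_Q\delta_e .
\end{aligned}\tag{20}
$$

The coefficients are known constants with $\ell>0$, $g_Q>0$ and $G:=Z_\alpha+\ell M_\alpha/V_0>0$. The command $h_d$ is known in advance and is bounded together with its derivative. The admissible gusts satisfy $|d|\le D$ and are $R$-Lipschitz, where $D>0$ and $R\in(0,\infty]$ are known. For $R=\infty$ they are merely measurable.

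Put $\mu=Z_Q+\ell(G+M_Q)/V_0$. The equation

$$
\ell s(s+G)=V_0(G+\mu s)\tag{21}
$$

has roots $\nu>0>\nu_-$, because their product is $-V_0G/\ell$. Define

$$
K=\frac{V_0G}{\nu(\nu+G)},\qquad \varepsilon^*=K\,\frac R\nu\big(1-e^{-\nu D/R}\big),\tag{22}
$$

with $\varepsilon^*=KD$ for $R=\infty$. The last value is the classical interpolation bound at an unstable zero (cf. [12]). If $\mu=0$, then $K=\ell$.

**Theorem 4.** For system (20) with elevator faults (4), the following hold.

1. For all $T,\varepsilon>0$ there is a controller that measures only $y,\theta,Q$, keeps all signals bounded, and ensures $|e_h(t)|\le\varepsilon^*+\varepsilon$ for $t\ge T$. It does so for all initial states, faults and admissible gusts.
2. Suppose that, from some initial state and without faults, a causal controller keeps the state bounded and ensures $|e_h|\le\varepsilon_h$ on $[T,\infty)$ for all admissible gusts. Then $\varepsilon_h\ge\varepsilon^*$.

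**Proof:** Put $h=y+\ell\theta$ and $p=\gamma_c+\ell Q/V_0-\mu\theta$. Then

$$
\dot h=V_0(p+\mu\theta),\qquad \dot p=G\big((1-\mu)\theta-p+d\big).
$$

Define

$$
S^*(t)=\int_0^\infty\nu e^{-\nu s}h_d(t+s)\,ds,\qquad S=h+\frac{V_0}{\nu+G}\,p-S^* .
$$

Using (21) and $\nu+\nu_-=V_0\mu/\ell-G$, we obtain

$$
\dot S=\nu(S-e_h+Kd),\qquad \dot h=\nu_-h+(\nu+G)(S+S^*)-\frac{V_0\mu}{\ell}\,y .\tag{23}
$$

*Item 2.* Let $R<\infty$ and apply the gusts (18). The difference $\Delta S$ is bounded and vanishes at $T$. Hence

$$
2\varepsilon_h\ge\int_0^\infty\nu e^{-\nu s}\Delta e_h(T+s)\,ds=2K\int_0^\infty\nu e^{-\nu s}\min\{D,Rs\}\,ds=2\varepsilon^*.
$$

The case $R=\infty$ follows by letting $R\to\infty$.

*Item 1: the target interval.* For $|u|\le D$, define

$$
m(u)=u+\frac R\nu\big(1-e^{-\nu(D-u)/R}\big),
$$

with $m\equiv D$ if $R=\infty$. This function is concave and $Km(0)=\varepsilon^*$. For finite $R$ it satisfies $Rm'=\nu(m-u)\ge0$. By concavity, the interval $[Km(-u)-\varepsilon^*,\ \varepsilon^*-Km(u)]$ is nonempty. The signed distance from $S$ to it is the Lipschitz function

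$$
\Xi(S,u)=\big(S+Km(u)-\varepsilon^*\big)_+-\big(-S+Km(-u)-\varepsilon^*\big)_+ .
$$

Put $X=\Xi(S,d)$. Where $X>0$, equation (23) and the bound $|\dot d|\le R$ (or $d\le D$ if $R=\infty$) give $\dot X\le\nu(S-e_h+Km(d))$. The case $X<0$ is symmetric. Thus

$$
\tfrac{d}{dt}|X|\le\nu\big(|X|+\varepsilon^*-e_h\operatorname{sgn}X\big)\qquad\text{where }X\ne0.\tag{24}
$$

*The controller.* Use the observer

$$
\begin{aligned}
a&=k(h-\hat h), & \hat p&=\chi+\int_0^a\kappa(s)\,ds,\\
\dot{\hat h}&=V_0\big(\hat p+\mu\theta+\psi(a)\big), & \dot\chi&=G\big((1-\mu)\theta-\hat p\big)+kV_0\kappa(a)\psi(a).
\end{aligned}
$$

The errors $a$ and $\tilde p=p-\hat p$ satisfy (8) with $g_h=V_0$, $\tilde f=-G\tilde p$ and $d_\gamma=Gd$. Let $\hat S$ be $S$ with $\hat p$ in place of $p$. Let $\hat d$ be the projection of $kV_0a/G$ onto $[-D,D]$. With $b_i$ as in (5), set

$$
z_1=\Xi(\hat S,\hat d),\qquad z_3=b_1-e_h,\qquad z_4=Q+b_3,\qquad \delta_{ed}=-b_4 .
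$$

*Boundedness.* Take $kV_0\ge2G$ and work on $[t',t_{\max})$ as in Theorem 2. There $z_1,z_3,z_4$ are bounded. By Theorem 1 and (8), so are $\tilde p$, $a$ and their derivatives. Since $z_1-S$ is bounded, $S$ is bounded.

Where $z_1\ne0$, equation (23) and $e_h=b_1-z_3$ give $\dot z_1=\nu(w_1-b_1)$ with $w_1$ bounded. Almost everywhere on $\{z_1=0\}$ the same equation holds with $w_1=0$. Lemma 1 and (6) now bound $b_1$ and $\dot b_1$, and hence $e_h$ and $y$.

As $\nu_-<0$, (23) bounds $h$ and $\dot h$. It follows that $p$ and $\theta$ are bounded. Next,

$$
\dot z_3=\ell(z_4-b_3)+\dot b_1-\dot h+\dot h_d,
$$

so $b_3,\dot b_3,Q$ and $\gamma_c$ are bounded. Step 4 of Section 3.2 and Lemma 1 bound $b_4$. As before, $t_{\max}=\infty$.

*Accuracy.* For small $\sigma$, Theorem 1 gives $|\tilde p|\le1/2$ and $|a|\le1$ for $t\ge T/4$. From then on, $u_1=kV_0\tilde p/G$ and $u_2=kV_0a/G$ satisfy

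$$
\dot u_1=kV_0(d-u_1)-Gu_1,\qquad \dot u_2=kV_0(u_1-u_2),
$$

and they are $O(k)$ at $T/4$. For $t\ge T/2$ these stable filters give $u_1=O(1)$, and so $\tilde p=O(\sigma^2)$. If $R<\infty$, they also give $u_1-d=O(1/k)$ and $u_2-d=O(1/k)$, so $\hat d-d=O(\sigma^2)$. If $R=\infty$, then $\Xi$ does not depend on its second argument.

In both cases, for small $\sigma$ and $t\ge T/2$,

$$
|z_1-X|\le C\sigma^2,\qquad |X|\le2\sigma,\qquad |e_h-b_1|<\pi\sigma/2 .
$$

The constant $C$ is independent of the initial state, the faults and the gust.

Let $\vartheta=\arctan(\varepsilon^*+\varepsilon/2)$. Whenever $|X|\ge\sigma\vartheta$,

$$
e_h\operatorname{sgn}X\ge\tan(\vartheta-C\sigma)-\pi\sigma/2=\varepsilon^*+\varepsilon/2-O(\sigma).
$$

For small $\sigma$, (24) then gives $\frac{d}{dt}|X|\le-\nu\varepsilon/4$. Hence $|X|\le\sigma\vartheta$ for all $t\ge T/2+8\sigma/(\nu\varepsilon)$. For small $\sigma$ this includes all $t\ge T$, and then

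$$
|e_h|\le\tan(\vartheta+C\sigma)+\pi\sigma/2\le\varepsilon^*+\varepsilon .\qquad∎
$$

## 4 Numerical Example

This section evaluates (22) for illustrative data. No simulation is reported. Let $V_0=8000$ ft/s, $\ell=60$ ft, $G=0.075\ \mathrm{s}^{-1}$, $\mu=0$ and $D=0.02$ rad. Then $\nu=3.125\ \mathrm{s}^{-1}$ and $K=60$ ft.

| Gust rate bound $R$ (rad/s) | Exact limit $\varepsilon^*$ (ft) |
|---|---|
| $\infty$ | 1.200 |
| 0.0625 | 0.759 |
| 0.03125 | 0.519 |

In the last case, a tolerance of $0.6$ ft can be guaranteed from any appointed time. In the first two cases, no causal controller that keeps the state bounded can guarantee it. If elevator lift is neglected by setting $\ell=0$ in (1), Theorem 2 attains every positive tolerance. The simplified model can therefore accept specifications that the coupled model cannot meet.

## 5 Conclusion

Under Assumptions 1–3, one controller achieves appointed-time fault-tolerant tracking from every initial state without measuring the flight path angle. After the appointed time, its bounds on the rigid-body states and inputs do not depend on the initial state. Under elevator lift and for gusts below the design level, its altitude error is at most $\ell D+\varepsilon$. The value $\ell D$ is the exact limit on envelopes satisfying (17) as the velocity tolerance tends to zero. For constant coefficients and rate-bounded gusts, the exact limit is (22). The designs use high gains and may need large inputs before the appointed time. Saturation and sensor noise are not treated.
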